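\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{Sharp second-order lower bounds for the concentration of MLE and robust MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider correctly specified one-parameter models whose negative log-likelihood is strongly convex and whose score is Lipschitz in sub-Gaussian or sub-exponential data. For small $\log(1/\delta)/n$, we determine the first two terms of the worst-case confidence radius at level $\delta$, with their constants. The first is the Fisher information radius. The second exceeds the Bernstein order $\log(1/\delta)/n$ by a logarithmic factor that no estimator can remove. Suitably normalized, its coefficient is $3/4$ for the maximum likelihood estimator (MLE), with or without the usual log-truncation, and $5/8$ for the best estimator. We also find the order of the worst-case bias of the MLE. The lower bounds require the squared tail constant of the score to exceed twice the convexity constant, and come from explicit smooth models that depend on $n$ and $\delta$.
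\end{abstract}

\section{Introduction}

We observe independent $X_1,\dots,X_n$ with values in a separable metric space $(\mathcal X,d)$. Their common density belongs to a known family $p(x,\theta)>0$, $\theta\in\mathbb R$. With $l=-\log p$, the MLE is
\begin{equation}
\widehat\theta=\mathop{\arg\min}_{\theta\in\mathbb R}\,l_n(\theta),\qquad l_n(\theta)=\frac1n\sum_{i=1}^n l(X_i,\theta).
\end{equation}
Building on \citet{miao}, \citet{ylw} proved concentration inequalities for $\widehat\theta$ with explicit constants. They assume that $l$ is $c_H$-strongly convex in $\theta$, that the score is Lipschitz in $x$, and that the data have light tails. None of these conditions bounds $\ddot l$ from above or restricts how fast it varies. The inverse Fisher information $1/I(\theta)$ does not appear as the variance factor in their bounds. By analogy with sums, the natural improvement would be a Bernstein inequality
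\begin{equation}\label{eq:hope}
\pr_\theta\Big\{|\widehat\theta-\theta|>\sqrt{\frac{2x}{nI(\theta)}}+C\,\frac xn\Big\}\le 2e^{-x},
\end{equation}
with $C$ determined by the constants in the assumptions. We show that \eqref{eq:hope} fails in general, whichever estimator replaces $\widehat\theta$, and we find the correct second term.

Finite-sample results in terms of $I(\theta)$ usually rest on quantitative smoothness. Examples are the local quadratic approximation of \citet{spokoiny}, the self-concordance of \citet{ob}, and the third-derivative envelope in the Berry--Esseen bounds of \citet{pinelis}. The recent sub-Gaussian bound of \citet{bd} assumes a sub-exponential Lipschitz constant for $\ddot l$. For general location families, \citet{glpv} showed that the Fisher radius can be unattainable in finite samples. For Gaussian-smoothed location families they obtained upper and lower bounds that agree to first order.

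At second order, the MLE is efficient in a fixed smooth model \citep{efron}. On the other hand, \citet{fisher} found that it loses an unbounded amount of information in the Laplace location model, and it need not be efficient for large deviations in curved families \citep{kk,akahira}. These results concern one model at a time. To our knowledge, neither the order nor the constant of the worst-case second term was known under the assumptions of \citet{ylw}.

Let $\alpha=2$ for sub-Gaussian data and $\alpha=1$ for sub-exponential data, and let $\sigma$ be the tail constant in (C.3) below. Our results hold when $\log(1/\delta)/n$ is small, and the lower bounds assume $\sigma^2>2c_H$.
\begin{itemize}
\item The worst-case second term for the MLE has order $(x/n)\log^{1/\alpha}(n/x)$, where $x=\log(1/\delta)$. Its normalized coefficient is exactly $3/4$, and log-truncation with the usual tuning does not change it (Theorem~\ref{thm:mle}).
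\item No estimator has a coefficient below $5/8$ throughout the class, and a likelihood ratio estimator attains $5/8$ (Theorem~\ref{thm:all}). So the MLE is not second-order minimax, and no estimator satisfies \eqref{eq:hope} uniformly (Corollary~\ref{cor:bern}).
\item The worst-case bias of the MLE has order $(\log n)^{1/\alpha}/n$ (Corollary~\ref{cor:bias}).
\end{itemize}

\textbf{Notations}. We assume that $l(x,\cdot)$ is $C^2$. Dots denote derivatives in $\theta$, and $I(\theta)=\E_\theta\dot l^2(X,\theta)$. The moment norms of \citet{bk}, written $\|\cdot\|_{\theta_1}$ and $\|\cdot\|_{\theta_2}$ in \citet{ylw}, are
\[
\|\xi\|_{(1)}=\sup_{k\in\mathbb N}\Big[\frac{\E|\xi|^k}{k!}\Big]^{1/k},\qquad
\|\xi\|_{(2)}=\sup_{k\in\mathbb N}\Big[\frac{\E\xi^{2k}}{(2k-1)!!}\Big]^{1/(2k)}.
\]
Since $(2k-1)!!\le(k!)^2$, we have $\|\xi\|_{(1)}\le\|\xi\|_{(2)}$. The standard normal density and upper tail are $\varphi$ and $\overline\Phi$.

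\section{From the MLE to an Arbitrary Estimator}

\subsection{Second-order bounds for MLE and log-truncated MLE}

Fix $\alpha\in\{1,2\}$ and $c_H,\sigma>0$. Let $\mathcal M$ be the class of models which, for some $c_l>0$ and all $x,y\in\mathcal X$ and $\theta\in\mathbb R$, satisfy
\begin{align*}
&\text{(C.1)}\quad \ddot l(x,\theta)\ge c_H;\qquad\qquad
\text{(C.2)}\quad |\dot l(x,\theta)-\dot l(y,\theta)|\le c_l\,d(x,y);\\
&\text{(C.3)}\quad \|F_\theta(X)\|_{(\alpha)}\le\sigma\ \text{ under }\pr_\theta,\quad\text{where }F_\theta(x)=c_l\,\E_\theta\, d(x,X).
\end{align*}
Conditions (C.1) and (C.2) are those of \citet{ylw}. They measure tails by $c_l\|d(X,Y)\|_{(\alpha)}$ for an independent copy $Y$ of $X$. By Jensen's inequality and the triangle inequality, this lies between $\|F_\theta(X)\|_{(\alpha)}$ and $2\|F_\theta(X)\|_{(\alpha)}$. Hence our upper bounds apply when their constant is at most $\sigma$, and in our examples their constant is at most $2\sigma$.

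For $\beta>0$, their log-truncated MLE $\widehat\theta_\beta$ is the unique root of
\[
\sum_{i=1}^n\psi\big(\beta\dot l(X_i,\theta)\big)=0,\qquad \psi(u)=\mathrm{sign}(u)\log(1+|u|+u^2/2),
\]
where $\psi$ is the influence function of \citet{catoni}. We set $\widehat\theta_0=\widehat\theta$.

Write the level as $\delta=\overline\Phi(z)$, always with $z\ge1$, and put
\[
\eps=\frac z{\sqrt n},\qquad L=\Big(\alpha\log\frac1\eps\Big)^{1/\alpha}.
\]
An estimator $T$ \emph{has radius $r$ at $\theta$} if $\pr_\theta\{T-\theta>r\}\le\delta$ and $\pr_\theta\{T-\theta<-r\}\le\delta$. We compare estimators through the coefficient $\gamma$ in
\begin{equation}\label{eq:R}
R_\gamma(\theta)=\frac{\eps}{\sqrt{I(\theta)}}+\gamma\,\frac{\sigma\,(I(\theta)-c_H)}{I^2(\theta)}\,L\eps^2 .
\end{equation}

The sharp values of $\gamma$ come from two inequalities for monotone functions, which we apply to each path $\theta\mapsto\dot l(x,\theta)-c_H\theta$ after truncation. For a continuous $g$ on $[0,1]$ with $\bar g=\int_0^1g$, let
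\[
a(g)=g^2(0)+g^2(1)-2\bar g\,g(1),\qquad b(g)=\frac{g^2(0)+g^2(1)}2-\bar g^2 .
\]

\begin{lemma}\label{lem:mono}
If $g$ is continuous and nondecreasing with $|g|\le M$, then
\[
a(g)\le M\int_0^1(1+|2u-1|)\,dg(u),\qquad b(g)\le M\int_0^1\max\{|2u-1|,\tfrac12\}\,dg(u).
\]
The two weights have Lebesgue integrals $3/2$ and $5/8$.
\end{lemma}

\begin{theorem}[Sharp second term for the MLE]\label{thm:mle}
Let $0\le\beta\le2\eps/\sqrt{c_H}$.

{\rm(i)} There are $C,\eps_0>0$, depending only on $c_H$ and $\sigma$, such that for $\eps\le\eps_0$, in every model of $\mathcal M$ and at every $\theta$, the estimator $\widehat\theta_\beta$ has radius $R_{3/4}(\theta)+C\eps^2\log L$.

{\rm(ii)} Let $c_H<I_*<\sigma^2/2$. There are $C,\eps_0>0$, depending only on $c_H,\sigma$ and $I_*$, with the following property. For each $\eps\le\eps_0$ there is a model in $\mathcal M$, of class $C^\infty$ in $\theta$ and with $\sup_\theta|I(\theta)-I_*|\le CL^2\eps$, in which
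\[
\pr_0\{\widehat\theta_\beta>R_{3/4}(0)-C\eps^2\log L\}>\delta .
\]
\end{theorem}

Since $\log(1/\delta)\le2z^2$ and $I(\theta)\ge c_H$, the range of $\beta$ contains both tunings proposed by \citet{ylw}. The same model determines the worst-case bias.

\begin{corollary}[Worst-case bias]\label{cor:bias}
Let $\sigma^2>2c_H$. There are $c,C,n_0>0$, depending only on $c_H$ and $\sigma$, such that for $n\ge n_0$,
\[
c\,\frac{(\log n)^{1/\alpha}}n\le\sup_{\mathcal M}\,\sup_\theta|\E_\theta\widehat\theta-\theta|\le C\,\frac{(\log n)^{1/\alpha}}n .
\]
\end{corollary}

\textbf{Remark 1.} Corollary 2 of \citet{ylw} uses the classical expansion $\kappa/(2nI^2)+o(1/n)$ of the bias, with $\kappa=2\E[\dot l\ddot l]-\E\dddot l$. In the models that give our lower bound, $\kappa\to0$ while $n(\E_0\widehat\theta)\to\infty$. The remainder is therefore not uniform over $\mathcal M$.

\textbf{Remark 2.} We do not use Theorem 2 of \citet{ylw} as a benchmark. Its hypothesis $|\dot l(x,\theta)-\dot l(x,\theta^*)|\le c|\theta-\theta^*|$ remains true when $c$ is increased, while its radius is proportional to $1/c$. That statement thus needs a matching lower bound on the slope of the score as well.

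\subsection{A lower bound for every estimator}

Let $r$ be a positive, bounded, continuous function on $\mathbb R$. Define
\[
h_+(u)=\min\{l_n(\theta):\theta-r(\theta)\ge u\},\qquad h_-(u)=\min\{l_n(\theta):\theta+r(\theta)\le u\},
\]
\begin{equation}\label{eq:lr}
\widetilde\theta_r=\sup\{u:h_+(u)\le h_-(u)\}.
\end{equation}
The difference $h_+-h_-$ is nondecreasing, and by (C.1) it tends to $\pm\infty$ as $u\to\pm\infty$. So $\widetilde\theta_r$ is finite. For constant $r$ it solves $l_n(u-r)=l_n(u+r)$, which is the likelihood ratio construction of \citet{huber68}. Definition \eqref{eq:lr} adapts his idea to a varying radius.

\begin{theorem}[Sharp minimax second term]\label{thm:all}
{\rm(i)} Let $c_H<I_*<\sigma^2/2$. There are $C,\eps_0>0$, depending only on $c_H,\sigma$ and $I_*$, with the following property. For each $\eps\le\eps_0$ there is a model in $\mathcal M$, of class $C^\infty$ in $\theta$ and with $\sup_\theta|I(\theta)-I_*|\le CL^2\eps$, in which no estimator has radius
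\[
R_{5/8}(\theta)-C\eps^2\log L
\]
at every $\theta\in[0,C\eps]$. The estimator may be randomized and may depend on the model and on $\delta$.

{\rm(ii)} There are $C,\eps_0>0$, depending only on $c_H$ and $\sigma$, such that for $\eps\le\eps_0$ and every model in $\mathcal M$, the estimator $\widetilde\theta_r$ with $r=R_{5/8}+C\eps^2\log L$ has radius $r(\theta)$ at every $\theta$.
\end{theorem}

\begin{corollary}[The correct form of Bernstein's inequality]\label{cor:bern}
Let $\sigma^2>2c_H$. There are $c,C,n_0>0$, depending only on $c_H$ and $\sigma$, such that for $1\le x\le cn$, every model in $\mathcal M$ and every $\theta$,
\begin{equation}\label{eq:bern}
\pr_\theta\Big\{|\widehat\theta-\theta|>\sqrt{\frac{2x}{nI(\theta)}}+C\,\frac xn\log^{1/\alpha}\frac nx\Big\}\le2e^{-x}.
\end{equation}
For $n\ge n_0$ and $\sqrt n\le x\le cn$, there is a model in $\mathcal M$ in which no estimator satisfies \eqref{eq:bern} for all $\theta$ with $c$ in place of $C$.
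\end{corollary}

\textbf{Remark 3.} Our examples are Gaussian location models with two or three extra outcomes, of total probability $O(\eps)$. These outcomes have scores of size about $\sigma L$, the largest that (C.3) allows. They contribute almost nothing to $I(\theta)$, yet on an interval of length of order $\eps$ they carry almost all of the excess curvature $I(\theta)-c_H$. The examples depend on $\eps$, so the lower bounds concern inequalities valid throughout $\mathcal M$ and do not contradict the asymptotics of a fixed smooth model.

\section{Proofs}

Except in Lemma~\ref{lem:cramer}, constants in $O(\cdot)$ depend only on $c_H$ and $\sigma$, and in the examples also on $I_*$. The number $\eps$ is small in terms of the same quantities. We often use $L^k\eps=O(1)$ for fixed $k$.

\begin{proof}[Proof of Lemma \ref{lem:mono}]
We may assume $D=g(1)-g(0)>0$. Put $c=(g(0)+g(1))/2$ and $v=D^{-1}\int(2u-1)\,dg(u)\in[-1,1]$. Integration by parts gives $\bar g=c-Dv/2$, and hence
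\begin{equation}\label{eq:ab}
a(g)=D\Big[-c(1-v)+\frac D2(1+v)\Big],\qquad b(g)=D\Big[cv+\frac D2\cdot\frac{1-v^2}2\Big].
\end{equation}
Since $|c|+D/2\le M$, we get $a(g)\le MD(1+|v|)$ and $b(g)\le MD\max\{|v|,1/2\}$. Both bounds are convex in $v$. Jensen's inequality for the probability measure $dg/D$ finishes the proof.
\end{proof}

We need the theorem of \citet{cramer} in a form that is uniform over distributions, so we recall its standard proof.

\begin{lemma}\label{lem:cramer}
Let $\bar\xi$ be the mean of $n$ i.i.d.\ centered variables with standard deviation $v\ge v_0>0$ and $\E e^{h_0|\xi_1|}\le K_0$, where $h_0>0$. For $n\ge n_0$ and $|y|\le y_0$, both $\pr\{\bar\xi>vy\}$ and $\pr\{\bar\xi\ge vy\}$ have the form
\[
\overline\Phi\big(\sqrt n\,[\,y+O(y^2+1/n)\,]\big).
\]
Here $n_0$, $y_0>0$ and the implied constant depend only on $v_0,h_0,K_0$.
\end{lemma}

\begin{proof}
By scaling and taking complements, assume $v=1$ and $y\ge0$. Let $\Lambda(h)=\log\E e^{h\xi_1}$ and choose $h\ge0$ with $\Lambda'(h)=y$. Then $h=y+O(y^2)$, $hy-\Lambda(h)=y^2/2+O(y^3)$, and $w:=h\sqrt{n\Lambda''(h)}=\sqrt n\,[y+O(y^2)]$. If $N$ is the standardized sum under the law tilted by $h$, then
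\[
\pr\{\bar\xi>y\}=e^{-n(hy-\Lambda(h))}\,\E\big[e^{-wN}1_{N>0}\big].
\]
The function $u\mapsto e^{-wu}1_{u>0}$ has total variation at most $2$. By the Berry--Esseen theorem, the last expectation is $e^{w^2/2}\overline\Phi(w)+O(n^{-1/2})$. As $e^{w^2/2}\overline\Phi(w)$ has order $1/(1+w)$, we obtain
\[
\log\pr\{\bar\xi>y\}=\log\overline\Phi(w)+O((1+w)\eta),\qquad \eta=\sqrt n\,y^2+n^{-1/2}.
\]
On $[(w-1)/2,\infty)$ the function $-(\log\overline\Phi)'$ is at least a constant times $1+w$. Moreover $\eta/(1+w)$ is small when $y_0$ and $1/n_0$ are small. So the probability equals $\overline\Phi(w+O(\eta))$. The proof with $\ge$ is identical.
\end{proof}

The class $\mathcal M$ is invariant under shifts and reflections of $\theta$, so we take the true parameter to be $0$. Write $\E=\E_0$, $I=I(0)$, $F=F_0(X)$, and
\[
m(s)=\E\dot l(X,s),\qquad U_s=\dot l(X,s)-m(s),\qquad H=\sigma(I-c_H)L .
\]
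By (C.2) and (C.3), $m(s)$ is finite and $|U_s|\le F$. By monotone convergence, $m$ is continuous. For real $t$, define
\[
A(t)=\E\,a(u\mapsto U_{ut}),\qquad B(t)=\E\,b(u\mapsto U_{ut}).
\]
Each is an integral of the covariances $\E[U_sU_{s'}]$ against a signed measure with total mass $0$ and total variation at most $4$.

\begin{lemma}\label{lem:local}
In every model of $\mathcal M$, the function $I(\cdot)$ is continuous with values in $[c_H,2\sigma^2]$. Let $0<t\le C_0\eps$, where $C_0=1+4/\sqrt{c_H}$. Then $I(t)-I$, $A(t)$ and $B(t)$ are $O(L\eps)$, and
\begin{equation}\label{eq:AB}
A(t)\le\tfrac32Ht+O(\eps\log L),\qquad B(t)\le\tfrac58Ht+O(\eps\log L).
\end{equation}
If also $n\ge\eps^{-2}$ and $0\le\beta\le2\eps/\sqrt{c_H}$, then $\pr_0\{\widehat\theta_\beta>t\}=\overline\Phi(\sqrt n\,y_1)$ with
\begin{equation}\label{eq:y1}
y_1=t\sqrt I-\frac{tA(t)}{2\sqrt I}+O(\eps^2),
\end{equation}
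and each of $\pr_0\{l_n(t)\le l_n(0)\}$ and $\pr_t\{l_n(t)>l_n(0)\}$ has the form $\overline\Phi(\sqrt n\,y_2)$ with
\begin{equation}\label{eq:y2}
y_2=\frac t{I^{-1/2}+I(t)^{-1/2}}-\frac{tB(t)}{4\sqrt I}+O(\eps^2).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1} (normalization). For both values of $\alpha$ we have $\E F^k\le k!\sigma^k$, so $\E e^{F/(2\sigma)}\le2$. Put $W_s=\int_0^sU_u\,du$ and $K(s)=\int_0^sm(u)\,du$. Then $|W_s|\le|s|F$, $\E W_s=0$ and
\[
p(X,s)/p(X,0)=e^{-K(s)-W_s}.
\]
This ratio has mean $1$, so $K(s)=\log\E e^{-W_s}\ge0$. For small $|s|$ we may differentiate under the expectation, which gives $m(s)=-\E_sU_s$. Therefore $m(0)=0$, $I(s)=\Var_s(U_s)$ and $I=\E U_0^2\le2\sigma^2$.

Expanding the exponential shows that, for $|Q|\le F+F^2$,
\begin{equation}\label{eq:tilt}
K(s)=\tfrac12\E W_s^2+O(|s|^3),\qquad \E_sQ=\E Q-\E[QW_s]+O(s^2).
\end{equation}
In particular,
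\begin{equation}\label{eq:mI}
m(s)=\E[U_sW_s]+O(s^2)=O(|s|),\qquad I(s)=\E U_s^2+O(|s|).
\end{equation}

\textbf{Step 2} (monotonicity). Let $x=L+3\log L$ and $M=\sigma x$. If $\alpha=1$, then $\E[F^21_{F>M}]\le M^2k!\,x^{-k}$ with $k=\lfloor x\rfloor$. If $\alpha=2$, then $\E[F^21_{F>M}]\le M^2(2k-1)!!\,x^{-2k}$ with $k=\lfloor x^2/2\rfloor$. In both cases Stirling's formula gives
\[
\E[F^21_{F>M}]=O\big(x^{5/2}e^{-x^\alpha/\alpha}\big)=O(\eps).
\]
By (C.1), $V_s=\dot l(X,s)-c_Hs$ is nondecreasing in $s$. Let $G_s$ be its projection onto $[-M,M]$, so that $0\le dG_s\le dV_s$.

Let $s,s'\in[0,C_0\eps]$. We have $V_s-U_s=\mu(s)$, where $\mu(s):=m(s)-c_Hs=O(\eps)$. Thus $|G_s|\le F+O(\eps)$ and $|G_s-U_s|\le F1_{F>M}+O(\eps)$. It follows that
\begin{equation}\label{eq:UG}
\E[U_sU_{s'}]=\E[G_sG_{s'}]+O(\eps).
\end{equation}
Since $|G_s|\le M$ and $\E|G_s-G_0|\le\E(V_s-V_0)=\mu(s)$, we deduce
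\begin{equation}\label{eq:cov}
\E[U_sU_{s'}]=I+O(L\eps).
\end{equation}
Hence $A(t)$ and $B(t)$ are $O(L\eps)$. By \eqref{eq:mI}, $I(s)=I+O(L\eps)$ and $m(s)=sI+O(sL\eps)$. Letting $s=\eps\to0$ proves $I\ge c_H$, because $m(s)\ge c_Hs$. After shifting and reflecting, it also proves that $I(\cdot)$ is continuous.

For either weight $w$ of Lemma~\ref{lem:mono}, integration by parts gives
\[
\E\int_0^tw(s/t)\,dG_s\le\int_0^tw(s/t)\,d\mu(s)=(I-c_H)\,t\int_0^1w(u)\,du+O(L\eps^2).
\]
Applying Lemma~\ref{lem:mono} to $u\mapsto G_{ut}$ and using \eqref{eq:UG}, we obtain \eqref{eq:AB}.

\textbf{Step 3} (the estimating equation). Put $\bar U=W_t/t$. Let $\xi=\beta^{-1}\psi(\beta\dot l(X,t))$, or $\xi=\dot l(X,t)$ if $\beta=0$. As in \citet{huber64}, monotonicity shows that $\widehat\theta_\beta>t$ exactly when the sample mean of $\xi$ is negative. We have $|\psi(u)|\le|u|$ and $|\psi(u)-u|\le|u|^3/6$. So $|\xi|\le F+O(\eps)$ and
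\[
\E\xi=t\,\E[\bar UU_t]+O(\eps^2),\qquad\Var\,\xi=\E U_t^2+O(\eps^2).
\]
Write $\E[\bar UU_t]=I+e_1$ and $\E U_t^2=I+e_2$. Then $e_1,e_2=O(L\eps)$ by \eqref{eq:cov}, and $A(t)=e_2-2e_1$. Consequently
\[
\frac{\E\xi}{\sqrt{\Var\,\xi}}=t\sqrt I+\frac{t(2e_1-e_2)}{2\sqrt I}+O(\eps^2).
\]
Lemma~\ref{lem:cramer}, applied to $\E\xi-\xi$, proves \eqref{eq:y1}.

\textbf{Step 4} (the likelihood ratio). Let $\zeta=[l(X,t)-l(X,0)]/t=K(t)/t+\bar U$ and $v^2=\E\bar U^2$. By \eqref{eq:tilt}, $\zeta$ has mean $tv^2/2+O(\eps^2)$ under $\pr_0$ and mean $-tv^2/2+O(\eps^2)$ under $\pr_t$. Under both laws its variance is $v^2+O(\eps)$, and $e^{F/(4\sigma)}$ has mean at most $2$. Lemma~\ref{lem:cramer} therefore gives $y_2=tv/2+O(\eps^2)$ for both probabilities.

Put $J=(I+I(t))/2$. By \eqref{eq:mI}, $v^2=J-B(t)+O(\eps)$, so $v=\sqrt J-B(t)/(2\sqrt I)+O(\eps)$. Finally, $I^{-1/2}+I(t)^{-1/2}=2J^{-1/2}+O(L^2\eps^2)$. This proves \eqref{eq:y2}.
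\end{proof}

We next construct models that attain equality in \eqref{eq:AB}.

\begin{proposition}\label{prop:ex}
Let $c_H<I_*<\sigma^2/2$ and let $\eps$ be small. There are models {\rm A} and {\rm B} in $\mathcal M$, of class $C^\infty$ in $\theta$ and with $I(\theta)=I_*+O(L^2\eps)$ for all $\theta$, such that
\begin{align*}
\text{in model {\rm A},}\quad A(t)&=\tfrac32Ht+O(\eps\log L)\quad\text{whenever } t=\eps/\sqrt{I_*}+O(L^2\eps^2),\\
\text{in model {\rm B},}\quad B(t)&=\tfrac58Ht+O(\eps\log L)\quad\text{whenever } t=2\eps/\sqrt{I_*}+O(L^2\eps^2).
\end{align*}
\end{proposition}

\begin{proof}
\textbf{Step 1} (construction). Put $M_0=\sigma(L-\log L)$ and $\lambda=I_*-c_H-\eps^{1/4}>0$. The sample space consists of $\mathbb R$ and extra points $\omega_j$, with
\begin{align*}
\text{model A:}&\quad j=1,2,&\tau&=\eps/\sqrt{I_*},&(s_1,s_2)&=(\tau/2,\ \tau);\\
\text{model B:}&\quad j=1,2,3,&\tau&=2\eps/\sqrt{I_*},&(s_1,s_2)&=(\tau/4,\ 3\tau/4).
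\end{align*}
Let $f_j$ interpolate the following points linearly, and be constant before the first and after the last of them:
\begin{align*}
f_1:&\quad(0,-M_0),\ (s_1,1-M_0),\ (\sqrt\eps,1-M_0),\ (2\sqrt\eps,M_0);\\
f_2:&\quad(s_1,-M_0),\ (s_2,M_0);\\
f_3:&\quad(-2\sqrt\eps,-M_0),\ (-\sqrt\eps,M_0-1),\ (s_2,M_0-1),\ (\tau,M_0).
\end{align*}
Define the weights
\[
q_1=\lambda s_1,\qquad q_2=\frac{\lambda(s_2-s_1)}{2M_0},\qquad q_3=\lambda(\tau-s_2),\qquad q_0=1-q_1-q_2-q_3.
\]
Sums over $j$ run over the extra points. The function $\sum_jq_jf_j'$ equals $\lambda$ a.e.\ on $(0,\tau)$ and is $O(L\sqrt\eps)$ elsewhere, so it is at most $\lambda$ a.e.

Let $g_j$ be the convolution of $f_j$ with a fixed $C^\infty$ probability density supported in $[0,\eps^3]$. Then $g_j$ is nondecreasing, $|g_j|\le M_0$, and $\sum_jq_jg_j'\le\lambda$. Take as base measure $q_0N(0,I_*)$ on $\mathbb R$, together with mass $q_j$ at $\omega_j$. The densities are
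\[
p(y,\theta)=\frac{e^{\theta y}}{Z(\theta)}\quad(y\in\mathbb R),\qquad
p(\omega_j,\theta)=\frac1{Z(\theta)}\exp\Big(-\int_0^\theta g_j(u)\,du\Big),
\]
where $Z(\theta)$ is the normalizing constant.

Given $X\in\mathbb R$, the law of $X$ is $N(I_*\theta,I_*)$. We have $Z(\theta)\ge q_0e^{I_*\theta^2/2}$, and $g_j(\theta)=M_0\,\mathrm{sign}(\theta)$ for $|\theta|\ge3\sqrt\eps$. Hence
\begin{equation}\label{eq:pi}
\pi_j:=\pr_\theta\{X=\omega_j\}\le\big(1+O(L\sqrt\eps)\big)\,q_j\,e^{-M_0|\theta|-I_*\theta^2/2}.
\end{equation}
Write $\pi=\sum_j\pi_j$.

\textbf{Step 2} (conditions (C.1) and (C.2)). Let $S_\theta(y)=-y$ and $S_\theta(\omega_j)=g_j(\theta)$. Direct differentiation gives $\dot l=S_\theta-\E_\theta S_\theta$ and $(\log Z)''=I(\theta)-\sum_j\pi_jg_j'$. Since $I(\theta)=\Var_\theta(S_\theta)$,
\[
(1-\pi)I_*\le I(\theta)\le I_*+\pi(M_0+I_*|\theta|)^2.
\]
By \eqref{eq:pi}, $I(\theta)=I_*+O(L^2\eps)$ uniformly in $\theta$. As $g_j'\ge0$,
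\[
\ddot l(x,\theta)\ge(\log Z)''(\theta)\ge I_*-\lambda-O(L\sqrt\eps)\ge c_H .
\]
Condition (C.2) holds with $c_l=1$ for the tree metric given by $d(y,y')=|y-y'|$, $d(y,\omega_j)=|y|+M_0$ and $d(\omega_i,\omega_j)=2M_0$ for $i\ne j$.

\textbf{Step 3} (condition (C.3)). Let $Y'\sim N(I_*\theta,I_*)$. For $y\in\mathbb R$ we have $|y|\le\E|y-Y'|+I_*|\theta|$, so \eqref{eq:pi} gives $F_\theta(y)\le\E|y-Y'|+O(L\eps)$. By Jensen's inequality, the norm of $F_\theta(X)$ given $X\in\mathbb R$ is at most
\[
\sqrt{2I_*}+O(L\eps)\le\sigma_1:=\tfrac12\big(\sigma+\sqrt{2I_*}\big)<\sigma .
\]
At the extra points,
\[
F_\theta(\omega_j)\le M_0+I_*|\theta|+O(1)\le\sigma x,\qquad x:=L-\tfrac12\log L+I_*|\theta|/\sigma .
\]
Because $I_*<\sigma^2/2$ and $M_0\ge\sigma L/2$, for both values of $\alpha$ we have
\[
x^\alpha/\alpha\le\log(1/\eps)-\tfrac12\log L+M_0|\theta|+I_*\theta^2/2 .
\]
So $\pi e^{x^\alpha/\alpha}=O(L^{-1/2})$ by \eqref{eq:pi}. Now use $x^k\le k!\,e^x$ if $\alpha=1$, and $x^{2k}\le(2k/e)^ke^{x^2/2}\le(2k-1)!!\,e^{x^2/2}$ if $\alpha=2$. For every $k\ge1$, the ratio
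\[
\frac{\E_\theta F_\theta^k(X)}{k!\,\sigma^k}\quad(\alpha=1),\qquad\text{or}\qquad\frac{\E_\theta F_\theta^{2k}(X)}{(2k-1)!!\,\sigma^{2k}}\quad(\alpha=2),
\]
is then at most $\sigma_1/\sigma+O(L^{-1/2})\le1$. Thus both models belong to $\mathcal M$.

\textbf{Step 4} (the values of $A$ and $B$). At $\theta=0$ we have $\pi_j=q_j$ and $U_s=S_s-\E S_s$, with $\E S_s=O(L\eps)$. Also $q_jf_j$ is $\lambda$-Lipschitz, so $q_j|g_j-f_j|\le\lambda\eps^3$. For all real $s,s'$ this gives
\[
\E[U_sU_{s'}]=q_0I_*+\sum_jq_jf_j(s)f_j(s')+O(L^2\eps^2).
\]
Writing $f_j^t(u)=f_j(ut)$, we conclude that for all real $t$,
\begin{equation}\label{eq:ex}
A(t)=\sum_jq_j\,a(f_j^t)+O(\eps),\qquad B(t)=\sum_jq_j\,b(f_j^t)+O(\eps).
\end{equation}
If $t=\tau+O(L^2\eps^2)$, the same Lipschitz bound lets us replace $t$ by $\tau$ in these sums, at a cost $O(L^3\eps^2)$.

In model A, $a(f_1^\tau)=\frac32M_0-\frac12$ and $a(f_2^\tau)=3M_0^2$, with weights $\lambda\tau/2$ and $\lambda\tau/(4M_0)$. So
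\[
A(t)=\big(\tfrac34+\tfrac34\big)\lambda M_0\tau+O(\eps).
\]
In model B, $b(f_1^\tau)=b(f_3^\tau)=\frac34M_0-\frac{17}{64}$, each with weight $\lambda\tau/4$, and $b(f_2^\tau)=M_0^2$, with weight $\lambda\tau/(4M_0)$. So
\[
B(t)=\big(\tfrac3{16}+\tfrac14+\tfrac3{16}\big)\lambda M_0\tau+O(\eps).
\]
Since $\lambda M_0=H+O(\log L)$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
Let $t=R_{3/4}(0)+\rho$ with $|\rho|\le L\eps^2$. Then $0<t\le C_0\eps$ and
\[
t=\frac\eps{\sqrt I}+\frac{3H\eps^2}{4I^2}+\rho .
\]
Substituting in \eqref{eq:y1} gives, uniformly in $\rho$,
\[
y_1=\eps+\rho\sqrt I+\frac\eps{2I}\Big[\frac32Ht-A(t)\Big]+O(\eps^2).
\]
Recall that $\delta=\overline\Phi(\sqrt n\,\eps)$. We take $\rho=\pm C\eps^2\log L$, choosing first $C$ large and then $\eps_0$ so small that $|\rho|\le L\eps^2$.

With the plus sign, \eqref{eq:AB} gives $y_1\ge\eps$ in every model, so $\pr_0\{\widehat\theta_\beta>t\}\le\delta$. Shifts and reflections give (i). With the minus sign, take model A. There $t=\eps/\sqrt{I_*}+O(L^2\eps^2)$, so the bracket is $O(\eps\log L)$ by Proposition~\ref{prop:ex}. Hence $y_1<\eps$, which is (ii).
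\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bias}]
Let $\eps=n^{-1/2}$ and $0<s\le\log n$. Apply Lemma~\ref{lem:local} with $t=\eps s$, $\beta=0$, and $\eps\max\{1,s\}$ in place of $\eps$. It gives $A(\eps s)=O(L\eps(1+s))$ and, after a Taylor expansion of $\overline\Phi$,
\[
\pr_0\{\widehat\theta>\eps s\}=\overline\Phi(s\sqrt I)+\varphi(s\sqrt I)\Big[\frac{sA(\eps s)}{2\sqrt I}+O\big(\eps(1+s^2)\big)\Big].
\]
By reflection, the same holds for $\pr_0\{\widehat\theta<-\eps s\}$ with $A(-\eps s)$. In particular $\pr_0\{|\widehat\theta|>\eps\log n\}=O(\eps^2)$.

By (C.1), $|\widehat\theta|\le|\dot l_n(0)|/c_H$, so $\E\widehat\theta^2=O(\eps^2)$. By Cauchy--Schwarz, the event $|\widehat\theta|>\eps\log n$ contributes $O(\eps^2)$ to $\E|\widehat\theta|$. Integrating the two tails yields
\begin{equation}\label{eq:bias}
\E\widehat\theta=\frac\eps{2\sqrt I}\int_0^{\log n}s\,\varphi(s\sqrt I)\,\big[A(\eps s)-A(-\eps s)\big]\,ds+O(\eps^2).
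\end{equation}
This is $O(L\eps^2)$, which is the upper bound.

For the lower bound, take model A with $I_*$ the midpoint of $(c_H,\sigma^2/2)$, and let $t>0$. Both $f_j$ equal $-M_0$ on $(-\infty,0]$, so $A(-t)=O(\eps)$ by \eqref{eq:ex}. Both $f_j^t$ have $c\le0$ in \eqref{eq:ab}, so $a(f_j^t)\ge0$. For $\tau/2\le t\le\eps\log n$, the function $f_1^t$ has $D=1$, $c=\frac12-M_0$ and $v\le0$, so $a(f_1^t)\ge M_0-\frac12$. As $q_1$ has order $\eps$, \eqref{eq:ex} and \eqref{eq:bias} show that $\E\widehat\theta$ is at least a positive constant times $L\eps^2$.

We also verify Remark 1. In this model all derivatives of the $g_j$ vanish at $0$. So $\ddot l(x,0)$ does not depend on $x$, and $\dddot l(x,0)$ is the third cumulant of $-S_0$. Thus $\kappa=O(L^3\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $r=R_{5/8}+\rho$ for a constant $|\rho|\le L\eps^2$. By Lemma~\ref{lem:local}, $r$ is continuous and $0<r\le2\eps/\sqrt{c_H}$. Suppose that
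\begin{equation}\label{eq:pair}
0\le t-r(0)-r(t)\le\eps^2 .
\end{equation}
Then $0<t\le C_0\eps$. Since $I(t)=I+O(L\eps)$,
\[
t=\eps\big(I^{-1/2}+I(t)^{-1/2}\big)+\frac{5H\eps^2}{4I^2}+2\rho+O(\eps^2).
\]
Substituting in \eqref{eq:y2} gives, uniformly in $\rho$,
\begin{equation}\label{eq:final}
y_2=\eps+\rho\sqrt I+\frac\eps{2I}\Big[\frac58Ht-B(t)\Big]+O(\eps^2).
\end{equation}

(i) Take model B and $\rho=-C\eps^2\log L$. By the intermediate value theorem, there is $t\in(0,C_0\eps]$ with $t=r(0)+r(t)+\eps^2$. It satisfies $t=2\eps/\sqrt{I_*}+O(L^2\eps^2)$. For large $C$, Proposition~\ref{prop:ex} and \eqref{eq:final} give $y_2<\eps$ for both probabilities in Lemma~\ref{lem:local}. Thus
\[
\pr_0\{l_n(t)\le l_n(0)\}+\pr_t\{l_n(t)>l_n(0)\}>2\delta .
\]
By the Neyman--Pearson lemma, the left side is the smallest sum of error probabilities over all tests of $0$ against $t$, randomized or not. If $T$ had radius $r(0)$ at $0$ and radius $r(t)$ at $t$, then $r(0)<t-r(t)$ would give
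\[
\pr_0\{T>r(0)\}+\pr_t\{T\le r(0)\}\le2\delta,
\]
a contradiction.

(ii) Take any model in $\mathcal M$ and $\rho=C\eps^2\log L$. Let $t$ be the least point of the closed set $\{\theta:\theta-r(\theta)\ge r(0)\}$. It is nonrandom, and continuity gives $t=r(0)+r(t)$, so \eqref{eq:pair} holds. If $\widetilde\theta_r>r(0)$, then
\[
h_+(r(0))\le h_-(r(0))\le l_n(0).
\]
So $l_n(\theta)\le l_n(0)$ for some $\theta\ge t$, and convexity gives $l_n(t)\le l_n(0)$. For large $C$, \eqref{eq:AB} and \eqref{eq:final} give $y_2\ge\eps$. Hence $\pr_0\{\widetilde\theta_r>r(0)\}\le\delta$.

If $\widetilde\theta_r<-r(0)$, then $h_-(-r(0))<h_+(-r(0))\le l_n(0)$, and the reflected argument bounds the probability by $\delta$. A shift of the parameter gives the result at every $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bern}]
Inequality \eqref{eq:bern} follows from Theorem~\ref{thm:mle}(i) with $z=\sqrt{2x}$, because $\overline\Phi(\sqrt{2x})\le e^{-x}$.

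For the converse, take $\delta=2e^{-x}$, so that $z=\sqrt{2x}+O(x^{-1/2}\log x)$. For $\sqrt n\le x\le cn$ we then have
\[
\sqrt{2x/n}=\eps+O(\eps^2),\qquad \frac xn\log^{1/\alpha}\frac nx=O(L\eps^2).
\]
An estimator satisfying \eqref{eq:bern} with the constant $c$ would therefore have radius $\eps/\sqrt{I(\theta)}+O((1+cL)\eps^2)$ at every $\theta$. Take the model of Theorem~\ref{thm:all}(i), with $I_*$ the midpoint of $(c_H,\sigma^2/2)$. In it, $I(\theta)-c_H$ is bounded away from zero. If $c$ is small, then $L$ is large, and this radius is below $R_{5/8}(\theta)-C\eps^2\log L$ for every $\theta$. This contradicts Theorem~\ref{thm:all}(i).
\end{proof}

\begin{thebibliography}{99}
\bibitem[Akahira(2010)]{akahira} Akahira, M. (2010). The first and second order large-deviation efficiency for an exponential family and certain curved exponential models. \emph{Comm. Statist. Theory Methods}, 39.
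\bibitem[Barnes and Dytso(2026)]{bd} Barnes, L. P. and Dytso, A. (2026). Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator. arXiv:2605.07107.
\bibitem[Buldygin and Kozachenko(2000)]{bk} Buldygin, V. V. and Kozachenko, Yu. V. (2000). \emph{Metric Characterization of Random Variables and Random Processes}. American Mathematical Society.
\bibitem[Catoni(2012)]{catoni} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48:1148--1185.
\bibitem[Cram\'er(1938)]{cramer} Cram\'er, H. (1938). Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. \emph{Actualit\'es Sci. Indust.}, 736:5--23.
\bibitem[Efron(1975)]{efron} Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). \emph{Ann. Statist.}, 3:1189--1242.
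\bibitem[Fisher(1934)]{fisher} Fisher, R. A. (1934). Two new properties of mathematical likelihood. \emph{Proc. Roy. Soc. London A}, 144:285--307.
\bibitem[Gupta et al.(2022)]{glpv} Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. arXiv:2206.02348.
\bibitem[Huber(1964)]{huber64} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35:73--101.
\bibitem[Huber(1968)]{huber68} Huber, P. J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw. Gebiete}, 10:269--278.
\bibitem[Kester and Kallenberg(1986)]{kk} Kester, A. D. M. and Kallenberg, W. C. M. (1986). Large deviations of estimators. \emph{Ann. Statist.}, 14:648--664.
\bibitem[Miao(2010)]{miao} Miao, Y. (2010). Concentration inequality of maximum likelihood estimator. \emph{Appl. Math. Lett.}, 23:1305--1309.
\bibitem[Ostrovskii and Bach(2021)]{ob} Ostrovskii, D. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. \emph{Electron. J. Statist.}, 15:326--391.
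\bibitem[Pinelis(2017)]{pinelis} Pinelis, I. (2017). Optimal-order uniform and nonuniform bounds on the rate of convergence to normality for maximum likelihood estimators. \emph{Electron. J. Statist.}, 11:1160--1179.
\bibitem[Spokoiny(2012)]{spokoiny} Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Ann. Statist.}, 40:2877--2909.
\bibitem[Yang et al.(2022)]{ylw} Yang, X., Liu, X. and Wei, H. (2022). Concentration inequalities of MLE and robust MLE. arXiv:2210.09398.
\end{thebibliography}

\end{document}
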